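\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{changepage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{why}{\begin{adjustwidth}{1.5em}{}}{\end{adjustwidth}\smallskip}

\begin{document}

\title{A Four Functions Theorem for Arbitrary Exchange Rules\\ and Log-Concavity of Multinomial Probabilities\\ in Their Interval Censoring Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the four functions inequality of Ahlswede and Daykin holds, on every abelian group, for every operation on pairs that preserves their sum and commutes with translations. No order, monotonicity or convexity is needed. As a consequence, the probability that arbitrary sums of multinomial frequencies fall in prescribed intervals is midpoint log-concave in the endpoints, once these are widened by half of a hereditary discrepancy of the sums. No smaller widening suffices.
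\end{abstract}

\section{Introduction}
By the theorem of \citet{Prekopa1973}, the probability that a normal vector obeys a system of interval constraints is log-concave both in the mean and in the limits of the intervals. For a multinomial vector, \citet{LevinLM2023} obtained the first kind of log-concavity when the constraints bear on the frequencies or on their partial sums. One of their purposes was to locate worst-case error sets, and this raises the question of how the probability depends on the set. In this note we obtain the second kind of log-concavity for arbitrary, overlapping sums, and determine exactly what allowance must be made for discreteness.

Our starting point is a feature of their proof. It exchanges a count between two sample points, and the exchange can be chosen by looking only at the difference of the two points. Our main result, Theorem~\ref{thm:main}, says that this feature alone forces an inequality between sums. For \emph{any} map $\tau$ of an abelian group into itself, and non-negative functions $f,g,h,k$ on that group,
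\begin{equation}
\label{eq:hyp}
f(x)\,g(y)\le h\bigl(x-\tau(x-y)\bigr)\,k\bigl(y+\tau(x-y)\bigr)\quad\text{for all }x,y
\end{equation}
implies
\begin{equation}
\label{eq:concl}
\Bigl(\sum f\Bigr)\Bigl(\sum g\Bigr)\le\Bigl(\sum h\Bigr)\Bigl(\sum k\Bigr).
\end{equation}
This contains the four functions theorem of \citet{AhlswedeDaykin1978} and the discrete Pr\'ekopa--Leindler inequality of \citet{KlartagLehec2019}. It removes the monotonicity hypothesis from their common generalization by \citet{HKS2021}.

\section{Preliminaries and notation}
Let $X$ be multinomial with $n$ trials, $m\ge2$ categories and probability vector $p$. Its sample space $\Omega_{m,n}$ consists of the non-negative integer $m$-vectors with sum $n$. The likelihood of an event $E\subseteq\Omega_{m,n}$ is the polynomial
\[
L(p\mid E)=P[X\in E]=n!\sum_{x\in E}\frac{p^x}{x!},
\]
where $p^x=\prod_jp_j^{x_j}$ and $x!=\prod_jx_j!$. Fix a real $r\times m$ matrix $A$. Usually its entries are $0$ or $1$, so that $AX$ lists sums of frequencies. For $a,b\in\Z^m$ and $l,u\in\R^r$, put
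\[
E(a,b;l,u)=\{x\in\Omega_{m,n}: a\le x\le b,\ l\le Ax\le u\},
\]
with inequalities read componentwise. When the frequencies themselves are unconstrained we write $P(l,u)=P[\,l\le AX\le u\,]$. These events include the rectangles and partial sum rectangles of \citet{LevinLM2023}, as well as the events that restrict the margins of a multiway table. We write $\one$ for a vector of ones and $e_i$ for a unit vector. Sums of non-negative terms may be infinite, and $0\cdot\infty=0$.

Without some allowance, $P(l,u)$ is not log-concave in $(l,u)$. For example, take $m=4$, $n=2$, and the three sums $X_1+X_2$, $X_1+X_3$ and $X_2+X_3$. They equal $(2,1,1)$ with probability $2p_1p_2$ and $(0,1,1)$ with probability $2p_3p_4$. They never equal the midpoint $(1,1,1)$, which would require $X_1=X_2=X_3=1/2$.

An \emph{exchange rule} on an abelian group $\Gamma$ is any map $\tau:\Gamma\to\Gamma$. It acts on pairs by
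\[
(x,y)\longmapsto\bigl(x-\tau(x-y),\ y+\tau(x-y)\bigr).
\]
These are exactly the maps of pairs that preserve $x+y$ and commute with adding the same element to $x$ and $y$. To see how one arises for partial sum rectangles, write $S_i(x)=x_1+\cdots+x_i$ and suppose that $x,y\in\Omega_{m,n}$ have $x_i>y_i$. Let $j$ be the nearest index with $x_j<y_j$, searching to the right of $i$ if $S_i(x)>S_i(y)$ and to the left otherwise. These are the two candidate indices in Section~3 of \citet{LevinLM2023}. In $x-e_i+e_j$ and $y+e_i-e_j$, every frequency and every partial sum lies between its values at $x$ and $y$. For fixed $i$, the transfer $e_i-e_j$ is a function of $x-y$.

Write $z'\sqsubseteq z$ if each $z'_j$ lies between $0$ and $z_j$, inclusive. A sequence $w:\Z\to[0,\infty)$ is \emph{log-concave} if its support is an interval and $w(i)^2\ge w(i-1)w(i+1)$ for all $i$. A \emph{log-concave product weight} is a function $W(x)=\prod_jw_j(x_j)$ with log-concave factors, such as $1/x!$ or $p^x/x!$ extended by zero. Since the ratios $w_j(i+1)/w_j(i)$ are non-increasing on the support, such a weight satisfies
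\begin{equation}
\label{eq:weight}
W(x)\,W(y)\le W(x-z')\,W(y+z')\quad\text{for every integer vector } z'\sqsubseteq x-y.
\end{equation}

Three lines of earlier work, (a)--(c), bear on our results.

(a) That (\ref{eq:hyp}) implies (\ref{eq:concl}) on $\Z^m$ was proved by \citet{AhlswedeDaykin1978} for $\tau(z)=z^+$, which sends a pair to its componentwise minimum and maximum. \citet{KlartagLehec2019} proved it for $\tau(z)=\lceil z/2\rceil$, which rounds the midpoint down and up. \citet{HKS2021} showed that \emph{it holds for every rule that is monotone in the sense of Knothe}. This means that, for some decomposition of $\Z^m$ into totally ordered groups, the $i$th component of $x-\tau(x-y)$ depends only on the first $i$ components of $x$ and $y$, and is non-decreasing in the $i$th. Entropic versions are due to \citet{GRST2021} and \citet{Slomka2024}. Coefficientwise versions for the rule $z^+$ are due to \citet{Bjorner2011}, \citet{Christofides2009} and \citet{ChanPak2023}.

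(b) \citet{Barvinok2007} proved that weighted numbers of contingency tables are log-concave in the margins up to a correction factor, and asked whether the factor can be removed. \citet{LeakeYekta2026} show that \emph{it can be removed along lines}, and develop the consequences for totally unimodular polytopes. The totally unimodular cases of Theorems~\ref{thm:disc} and~\ref{thm:split} below overlap with their work, and we claim no priority for those cases.

(c) \citet[Theorem 1.11]{CsikvariImolay2020} proved that \emph{in an Eulerian graph, no in-degree sequence belongs to more orientations than the balanced one}. They classify pairs of orientations by the edges on which they agree, and use induction. The squaring step in our Lemma~\ref{lem:square} adapts that idea. Improving a crude constant by squaring and passing to sum and difference variables is also a known device for Brascamp--Lieb inequalities, usually attributed to Ball; see, e.g., \citet{Milman2025}.

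Our reason for wanting arbitrary rules is that rounding a midpoint without disturbing many overlapping sums is a problem in discrepancy theory. Its solution depends on all coordinates at once and has no evident monotonicity. In Section~\ref{sec:four} we prove that (\ref{eq:hyp}) always implies (\ref{eq:concl}), and give the forms this takes for multinomial events, lattice points, integrals and entropy. In Theorem~\ref{thm:disc} we find the least widening of the limits that restores midpoint log-concavity. In Theorem~\ref{thm:split} we characterize the changes of limits that need no widening.

\section{Proof of the four functions theorem}
\label{sec:four}

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be an abelian group, let $\tau:\Gamma\to\Gamma$ be any map, and let $f,g,h,k:\Gamma\to[0,\infty)$ satisfy (\ref{eq:hyp}). Then for every $s\in\Gamma$,
\begin{equation}
\label{eq:conv}
\sum_xf(x)\,g(s-x)\le\sum_xh(x)\,k(s-x).
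\end{equation}
Consequently (\ref{eq:concl}) holds.
\end{theorem}

The proof uses the following relation between two functions.

\begin{mydef}
\label{def:dom}
For $F,G:\Gamma\to[0,\infty)$, we say that $G$ dominates $F$ if there is a map $t:\Gamma\to\Gamma$ such that
\begin{equation}
\label{eq:dom}
F(x)\,F(x')\le G\bigl(x-t(x+x')\bigr)\,G\bigl(x'-t(x+x')\bigr)\quad\text{for all }x,x'\in\Gamma.
\end{equation}
\end{mydef}

Thus all pairs with the same sum are shifted together, while the shifts for different sums may be unrelated. We need two lemmas. The first produces domination from (\ref{eq:hyp}), and the second compares the total masses of two functions related in this way.

\begin{lemma}
\label{lem:fiber}
Suppose (\ref{eq:hyp}) holds, and fix $s\in\Gamma$. Then $G(x)=h(x)k(s-x)$ dominates $F(x)=f(x)g(s-x)$.
\end{lemma}
\begin{proof}
The pairs $(x,s-x')$ and $(x',s-x)$ have the same difference, namely $x+x'-s$. With $t=\tau(x+x'-s)$, hypothesis (\ref{eq:hyp}) gives
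\begin{align*}
f(x)\,g(s-x')&\le h(x-t)\,k(s-x'+t),\\
f(x')\,g(s-x)&\le h(x'-t)\,k(s-x+t).
\end{align*}
The product of the left sides is $F(x)F(x')$, and the product of the right sides is $G(x-t)G(x'-t)$. Since $t$ depends only on $x+x'$, this is (\ref{eq:dom}).
\end{proof}

\begin{lemma}
\label{lem:square}
If $G$ dominates $F$, then $\sum F\le\sum G$.
\end{lemma}
\begin{proof}
Setting $F$ equal to zero outside a finite set preserves (\ref{eq:dom}). So it suffices to fix $N\ge1$ and treat all pairs $(F,G)$ in which $G$ dominates $F$ and $F$ has at most $N$ non-zero values. Call these pairs admissible. For $d\in\Gamma$, put $F_d(x)=F(x)F(x+d)$ and $G_d(x)=G(x)G(x+d)$. We establish three claims, (C1)--(C3).

\medskip
\noindent\textbf{(C1)} Every admissible pair satisfies $\sum F\le N\sum G$.

\begin{why}
Taking $x'=x$ in (\ref{eq:dom}) gives $F(x)\le G(x-t(2x))\le\sum G$.
\end{why}

\noindent\textbf{(C2)} If $(F,G)$ is admissible, then so is $(F_d,G_d)$ for every $d\in\Gamma$.

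\begin{why}
The support of $F_d$ lies in that of $F$. The pairs $(x,x'+d)$ and $(x+d,x')$ have the same sum, so (\ref{eq:dom}) applies to both with the same shift $t=t(x+x'+d)$. Hence
\begin{align*}
F_d(x)\,F_d(x')&=\bigl[F(x)F(x'+d)\bigr]\,\bigl[F(x+d)F(x')\bigr]\\
&\le\bigl[G(x-t)G(x'+d-t)\bigr]\,\bigl[G(x+d-t)G(x'-t)\bigr]\\
&=G_d(x-t)\,G_d(x'-t).
\end{align*}
For fixed $d$, this shift depends only on $x+x'$.
\end{why}

\noindent\textbf{(C3)} If $\sum F\le C\sum G$ for all admissible pairs, then $\sum F\le\sqrt C\,\sum G$ for all admissible pairs.

\begin{why}
Group the ordered pairs of points by their difference and use (C2):
\[
\Bigl(\sum F\Bigr)^2=\sum_d\sum_xF_d(x)\le C\sum_d\sum_xG_d(x)=C\Bigl(\sum G\Bigr)^2.
\]
\end{why}

Starting from (C1) and applying (C3) $i$ times gives $\sum F\le N^{1/2^i}\sum G$. Now let $i\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
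Lemmas~\ref{lem:fiber} and~\ref{lem:square} give (\ref{eq:conv}). Summing over $s$ gives (\ref{eq:concl}).
\end{proof}

We record four forms of the theorem. The first is the one used for censoring. Its events need not be M-convex, or convex in any other sense.

\begin{corollary}
\label{cor:mult}
Let $\tau$ be an exchange rule on the group of integer $m$-vectors with sum zero, such that $\tau(z)\sqsubseteq z$ for all $z$. Let $E_1,\dots,E_4\subseteq\Omega_{m,n}$, and suppose that $x-\tau(x-y)\in E_3$ and $y+\tau(x-y)\in E_4$ whenever $x\in E_1$ and $y\in E_2$. Then the polynomial
\[
L(p\mid E_3)\,L(p\mid E_4)-L(p\mid E_1)\,L(p\mid E_2)
\]
has non-negative coefficients.
\end{corollary}
\begin{proof}
Extend $\tau$ by zero to $\Z^m$. Let $f,g,h,k$ equal $n!/x!$ on $E_1,E_2,E_3,E_4$, respectively, and zero elsewhere. Then (\ref{eq:hyp}) follows from (\ref{eq:weight}), and (\ref{eq:conv}) compares the coefficients of $p^s$.
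\end{proof}

Brunn--Minkowski inequalities for lattice points require an enlargement of the set of midpoints. In \citet{IYZ2020} and \citet{HKS2021}, a cube is added to it. We can now say exactly which sets may be added in the following product form.

\begin{corollary}
\label{cor:lattice}
Let $\Lambda\subset\R^m$ be a lattice and let $R\subseteq\R^m$. The inequality
\[
|K|\,|K'|\le\Bigl|\Bigl(\tfrac12(K+K')-R\Bigr)\cap\Lambda\Bigr|\;\Bigl|\Bigl(\tfrac12(K+K')+R\Bigr)\cap\Lambda\Bigr|
\]
holds for all finite $K,K'\subset\Lambda$ if and only if $R$ meets every coset of $\Lambda$ in $\frac12\Lambda$.
\end{corollary}
\begin{proof}
If $R$ meets every coset, choose for each $z\in\Lambda$ a point $\rho(z)\in R$ with $\tau(z)=z/2+\rho(z)\in\Lambda$. This rule sends $(x,y)$ to the points $(x+y)/2\mp\rho(x-y)$, so Theorem~\ref{thm:main} applies to the indicators of the four sets. Conversely, taking $K=\{z\}$ and $K'=\{0\}$ shows that $z/2+R$ meets $\Lambda$ for every $z\in\Lambda$.
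\end{proof}

The next form gives the midpoint Pr\'ekopa--Leindler inequality when $\tau(z)=z/2$, and an extension by \citet{CorderoMaurey2017} when $\tau(z)=\lambda z$ with $0\le\lambda\le1$. Here $\tau$ need not even be measurable.

\begin{corollary}
\label{cor:integral}
Suppose (\ref{eq:hyp}) holds on $\R^m$ for some map $\tau$ and some $f,g,h,k:\R^m\to[0,\infty)$. If $f,g$ are measurable and $h,k$ are upper semicontinuous with compact support, then $\int f\int g\le\int h\int k$.
\end{corollary}
\begin{proof}
Let $h_\epsilon(x)=\sup\{h(x'):\|x'-x\|_\infty\le\epsilon\}$, and define $k_\epsilon$ likewise. Fix $\xi,\xi'\in[0,\epsilon)^m$. For $z\in\epsilon\Z^m$, let $\tau'(z)$ be a point of $\epsilon\Z^m$ nearest to $\tau(z+\xi-\xi')$. Then $f(\xi+\cdot)$, $g(\xi'+\cdot)$, $h_{2\epsilon}$ and $k_{2\epsilon}$ satisfy (\ref{eq:hyp}) on $\epsilon\Z^m$ with the rule $\tau'$. Integrating (\ref{eq:concl}) over $\xi$ and $\xi'$ gives
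\[
\int f\int g\le\epsilon^{2m}\sum_{\epsilon\Z^m}h_{2\epsilon}\sum_{\epsilon\Z^m}k_{2\epsilon}\le\int h_{3\epsilon}\int k_{3\epsilon}.
\]
As $\epsilon\downarrow0$, upper semicontinuity gives $h_\epsilon\downarrow h$ and $k_\epsilon\downarrow k$, and dominated convergence applies.
\end{proof}

\begin{corollary}
\label{cor:entropy}
Let $\tau$ be any exchange rule on $\Gamma$, and let $H$ denote Shannon entropy. Any two finitely supported random elements $Y,Y'$ of $\Gamma$ can be coupled so that $T=Y-\tau(Y-Y')$ and $T'=Y'+\tau(Y-Y')$ satisfy
\[
H(T)+H(T')\ge H(Y)+H(Y').
\]
\end{corollary}
\begin{proof}
We use the standard duality between such inequalities and (\ref{eq:concl}). Let $h$ and $k$ range over positive probability vectors on the finite sets of values that $T$ and $T'$ can take. For a coupling $\pi$, put $\Phi(\pi;h,k)=-\mathbb E_\pi\log[h(T)k(T')]$. Its infimum over $h,k$ is $H(T)+H(T')$. It is linear in $\pi$, which ranges over a polytope, and convex in $(h,k)$. By the minimax theorem, it suffices to show that $\max_\pi\Phi\ge H(Y)+H(Y')$ for each fixed $h,k$.

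Linear programming duality gives positive functions $f$ and $g$ on the supports of $Y$ and $Y'$ that satisfy (\ref{eq:hyp}) there, with
\[
\max_\pi\Phi=-\mathbb E\log f(Y)-\mathbb E\log g(Y').
\]
Extend all four functions by zero. Theorem~\ref{thm:main} gives $\sum f\sum g\le1$. The result follows from Gibbs' inequality $-\mathbb E\log f(Y)\ge H(Y)-\log\sum f$ and its counterpart for $g$.
\end{proof}

\section{Proofs of log-concavity in the limits}

The allowance for discreteness is measured by the following quantity. It is the hereditary discrepancy of \citet{LSV1986}, modified to keep the sample size fixed.

\begin{mydef}
\label{def:disc}
Let $J\subseteq\{1,\dots,m\}$ have even size. A balanced signing of $J$ is a vector $\sigma$ with sum zero whose entries are $\pm1$ on $J$ and $0$ elsewhere. The balanced hereditary discrepancy of $A$ is
\[
\delta(A)=\max_{J}\ \min_{\sigma}\ \|A\sigma\|_\infty,
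\]
where $J$ ranges over the sets of even size and $\sigma$ over the balanced signings of $J$.
\end{mydef}

Given $E=E(a,b;l,u)$, $E'=E(a',b';l',u')$ and $\eta\ge0$, define their widened midpoint by
\[
M_\eta=E\Bigl(\Bigl\lfloor\frac{a+a'}2\Bigr\rfloor,\Bigl\lceil\frac{b+b'}2\Bigr\rceil;\ \frac{l+l'}2-\eta\one,\ \frac{u+u'}2+\eta\one\Bigr).
\]

\begin{theorem}
\label{thm:disc}
Let $A$ be any real matrix with $m$ columns. If $\eta\ge\delta(A)/2$, then
\begin{equation}
\label{eq:mid}
L(p\mid E)\,L(p\mid E')\le L(p\mid M_\eta)^2
\end{equation}
for all $n$, $p$ and limits, and the inequality holds coefficientwise in $p$. If $\eta<\delta(A)/2$, then for every $n\ge m/2$ and every positive $p$ there are limits for which (\ref{eq:mid}) fails.
\end{theorem}
\begin{proof}
\textbf{(a)} Suppose $\eta\ge\delta(A)/2$. For each $J$ of even size, fix a balanced signing $\sigma_J$ with $\|A\sigma_J\|_\infty\le\delta(A)$. If $z\in\Z^m$ has sum zero, the set $J(z)$ of its odd coordinates has even size. Define
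\[
\tau(z)=\tfrac12\bigl(z+\sigma_{J(z)}\bigr).
\]
This is an integer vector with sum zero. Its $j$th entry is $z_j/2$ rounded up or down, so $\tau(z)\sqsubseteq z$. The rule sends $x\in E$ and $y\in E'$ to the two points $(x+y\mp\sigma_{J(x-y)})/2$. Their coordinates are those of $(x+y)/2$ rounded up or down, and their images under $A$ are within $\eta$ of $(Ax+Ay)/2$ in every component. Both points therefore lie in $M_\eta$, and Corollary~\ref{cor:mult} gives (\ref{eq:mid}).

\textbf{(b)} Suppose (\ref{eq:mid}) holds for all limits, for some $n\ge m/2$ and some positive $p$. Let $J$ have even size. Divide it into halves, and obtain $x,y\in\Omega_{m,n}$ by adding $(n-|J|/2)e_1$ to the indicator vectors of the halves. Take $E=E(x,x;Ax,Ax)=\{x\}$ and $E'=E(y,y;Ay,Ay)=\{y\}$. The left side of (\ref{eq:mid}) is positive, so $M_\eta$ contains a point $\zeta$. The limits on the frequencies make $\sigma=2\zeta-x-y$ a balanced signing of $J$, and the limits on the sums give $\|A\sigma\|_\infty\le2\eta$. As $J$ was arbitrary, $\delta(A)\le2\eta$.
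\end{proof}

A somewhat larger widening accommodates any convex combination of limits. Constraints on single frequencies are now to be included among the rows of $A$.

\begin{corollary}
\label{cor:convex}
Let $\lambda_1,\dots,\lambda_N$ be positive with sum one, and put
$\eta=\delta(A)\bigl(1+\frac12\sum_i\lambda_i\log_2(1/\lambda_i)\bigr)$. Then for any limits $l^{(i)},u^{(i)}\in\R^r$,
\[
\prod_iP\bigl(l^{(i)},u^{(i)}\bigr)^{\lambda_i}\le P\Bigl(\sum_i\lambda_il^{(i)}-\eta\one,\ \sum_i\lambda_iu^{(i)}+\eta\one\Bigr).
\]
\end{corollary}
\begin{proof}
We may assume that the left side is positive. Put $\theta=(-l,u)$, $\phi(\theta)=\log P(l,u)$ and $\gamma=\frac12\delta(A)\one$. The function $\phi$ is non-decreasing in each coordinate, and it is upper semicontinuous because $\Omega_{m,n}$ is finite. Theorem~\ref{thm:disc}, with $a=a'=0$ and $b=b'=n\one$, gives $\phi(\theta)+\phi(\theta')\le2\phi((\theta+\theta')/2+\gamma)$. We claim that
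\begin{equation}
\label{eq:tree}
\sum_\nu2^{-d_\nu}\phi(\theta_\nu)\le\phi\Bigl(\sum_\nu2^{-d_\nu}(\theta_\nu+d_\nu\gamma)\Bigr)
\end{equation}
for any finite list of non-negative integers $d_\nu$ with $\sum_\nu2^{-d_\nu}=1$. This is trivial for one term. With more terms, the largest exponent $d$ occurs at least twice, say for $\theta$ and $\theta'$. Replace these two by the single point $(\theta+\theta')/2+\gamma$ with exponent $d-1$. The left side does not decrease and the right side is unchanged, so (\ref{eq:tree}) follows by induction.

Suppose first that each $\lambda_i$ has a finite binary expansion $\sum_{d\in D_i}2^{-d}$. Apply (\ref{eq:tree}) with one copy of $(-l^{(i)},u^{(i)})$ for each $d\in D_i$. We bound the multiple of $\gamma$ as in \citet{KnuthYao1976}. If $c=\min D_i$, then $c\le1+\log_2(1/\lambda_i)$ and
\[
\sum_{d\in D_i}(d-c-1)2^{-d}\le-2^{-c}+\sum_{j\ge2}(j-1)2^{-c-j}=0.
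\]
Hence $\sum_{d\in D_i}d\,2^{-d}\le\lambda_i(2+\log_2(1/\lambda_i))$, and monotonicity of $\phi$ gives the result. General weights follow by approximation and upper semicontinuity.
\end{proof}

We turn to inequalities with no widening. Slack variables convert interval constraints into equations, so we consider an arbitrary integer matrix $B$ with $N$ columns. For a log-concave product weight $W$ on $\Z^N$, put
\[
Z_W(\theta)=\sum_{x\in\Z^N:\,Bx=\theta}W(x).
\]

\begin{theorem}
\label{thm:split}
For integer vectors $v$ and $v'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Z_W(\theta+v+v')\,Z_W(\theta)\le Z_W(\theta+v')\,Z_W(\theta+v)$ for every integer vector $\theta$ and every log-concave product weight $W$.
\item[(ii)] For every $z\in\Z^N$ with $Bz=v+v'$, there is an integer vector $z'\sqsubseteq z$ with $Bz'=v$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (ii). Let $\tau(z)$ be a choice of $z'$ when $Bz=v+v'$, and zero otherwise. Let $f,g,h,k$ be $W$ times the indicators that $Bx$ equals $\theta+v+v'$, $\theta$, $\theta+v'$ and $\theta+v$, respectively. Then (\ref{eq:weight}) gives (\ref{eq:hyp}), and (\ref{eq:concl}) is (i).

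Assume (i), and let $Bz=v+v'$. Take $\theta=0$ and let $W$ be the indicator of $\{x:x\sqsubseteq z\}$. The left side of (i) is positive, so $Z_W(v)>0$, which is (ii).
\end{proof}

Condition (ii) can be met for every matrix, provided that the steps are suitably divisible.

\begin{corollary}
\label{cor:step}
Let $B\ne0$, let $\kappa$ be the least common multiple of its non-zero minors, and let $D=\dim\ker B$. For every integer $c\ge\max(D,1)$, every log-concave product weight $W$, and all integer vectors $\theta$ and $v$,
\[
Z_W(\theta+c\kappa v)\,Z_W(\theta-c\kappa v)\le Z_W(\theta)^2.
\]
In particular, let $A$ be an integer matrix, and let $\kappa$ be computed from $A$ with a row of ones appended. If the integer limits $(l,u)$ and $(l',u')$ are congruent modulo $2(m-1)\kappa$, then for all $n$ and $p$,
\[
P(l,u)\,P(l',u')\le P\Bigl(\frac{l+l'}2,\frac{u+u'}2\Bigr)^2.
\]
\end{corollary}
\begin{proof}
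We check condition (ii) with both steps equal to $c\kappa v$. Suppose $Bz=2c\kappa v$. Let $O$ be the cone of real vectors whose $j$th coordinate is zero or has the sign of $z_j$, and is zero if $z_j=0$. The polyhedron $\Pi=\{y\in O:By=\kappa v\}$ contains $z/(2c)$, contains no line, and has dimension at most $D$. Each of its vertices is supported on linearly independent columns of $B$, and so is integral by Cramer's rule and the choice of $\kappa$. By Carath\'eodory's theorem,
\[
z=\lambda_0y^{(0)}+\cdots+\lambda_Dy^{(D)}+y^*,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=2c,
\]
where the $y^{(i)}$ are vertices of $\Pi$ and $y^*\in O$ lies in its recession cone. The fractional parts of the $\lambda_i$ add up to an integer less than $D+1$, so $\sum_i\lfloor\lambda_i\rfloor\ge2c-D\ge c$. Choose integers $0\le\mu_i\le\lambda_i$ with sum $c$, and put $z'=\sum_i\mu_iy^{(i)}$. Then $z'$ is integral and $Bz'=c\kappa v$. Both $z'$ and $z-z'$ lie in $O$, so $z'\sqsubseteq z$.

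For the multinomial statement, take
\[
B=\begin{pmatrix}\one^{\mathsf T}&0&0\\ A&-I&0\\ A&0&I\end{pmatrix}.
\]
Give the first $m$ variables the weight $p^x/x!$, and give each slack variable the indicator of the non-negative integers as its weight. Then $Z_W(n,l,u)=P(l,u)/n!$ and $D=m-1$. Expanding along the slack columns shows that every non-zero minor of $B$ is, up to sign, $1$ or a minor of $A$ with a row of ones appended.
\end{proof}

\begin{remark}
The widening in Theorem~\ref{thm:disc} is bounded in terms of the overlap alone. Suppose $A$ has entries $0$ and $1$, and each category occurs in at most $t$ sums. The theorem of \citet{BeckFiala1981} says that a set system in which each element lies in at most $t'$ sets can be signed so that every set has sum at most $2t'-1$ in absolute value. Apply it to the columns in $J$, with the total as an additional set. The total is then even and at most $2t$ in absolute value, so reversing at most $t$ signs makes it zero. Hence $\delta(A)\le4t+1$. For the one-way margins of a $t$-way table, with averaged limits that are integers, a widening of $2t$ counts therefore suffices, whatever the size of the table or the sample.

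For partial sums, or any sums over consecutive categories, alternating signs along $J$ give $\delta(A)\le1$. A widening of $1/2$ has no effect on integer limits, so in these cases log-concavity along integer lines is exact. For the three sums in Section~2, $\delta(A)=2$.
\end{remark}

\begin{remark}
Corollary~\ref{cor:step} applies to every vector partition function. For instance, \citet{Okounkov2003} conjectured that the Littlewood--Richardson coefficient $c^\nu_{\lambda\mu}$ is log-concave in $(\lambda,\mu,\nu)$, and \citet{CDW2007} gave counterexamples. For partitions with at most $r$ parts and $|\nu|=|\lambda|+|\mu|$, the hive model of \citet{KnutsonTao1999} expresses $c^\nu_{\lambda\mu}$ as the number of integer solutions of $Cx\le\theta$. Here the integer matrix $C$ depends only on $r$, and $\theta$ is an integer linear function of $(\lambda,\mu,\nu)$. Take $B=(C\ \ I)$, with constant weight on $x$ and non-negative slack variables. It follows that there is an integer $q(r)$ such that the conjectured midpoint inequality holds exactly for any two triples that are congruent modulo $2q(r)$.
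\end{remark}

\begin{remark}
Neither defining property of an exchange rule can simply be dropped from Theorem~\ref{thm:main}. On $\Z$, the map $(x,y)\mapsto(x+y,0)$ preserves sums, but sends $\{0,1\}\times\{0,1\}$ into the smaller product $\{0,1,2\}\times\{0\}$. The map $(x,y)\mapsto(x,x)$ commutes with translations, but sends $\{0\}\times\{0,1\}$ into $\{0\}\times\{0\}$. In a general M-convex set, the permissible exchanges may depend on the two points and not only on their difference. We do not know whether $L(p\mid E)L(p\mid E')\le L(p\mid M)^2$ holds for all M-convex events with $E+E'=M+M$.
\end{remark}

\end{document}
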